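\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Uniform-in-Time Diffusion Approximation of Stochastic Gradient Descent in the Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic differential equations (SDEs) are used to predict which solution stochastic gradient descent (SGD) selects. The theorems that justify them, however, require either a bounded time horizon or dynamics that forget their past. We prove that the SDE approximation holds for all time, including the limit point, for every real-analytic least-squares model whose gradient flow converges to zero loss. If the limit of the flow has \L{}ojasiewicz order $\kappa$, then the weak error at step size $\eta$ is (i) $O(\eta)$ for $\kappa=1$, and $O(\eta^2)$ for the second-order SDE, (ii) a positive power of $\eta$ for $\kappa=2$, and (iii) $O((\log\frac1\eta)^{-1/(\kappa-2)})$ for $\kappa>2$. These rates are optimal for every integer $\kappa$. The main step is a \L{}ojasiewicz convergence theorem for SGD with constant step size. It holds at every interpolating minimizer, however singular, up to the classical stability threshold.
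\end{abstract}

\section{Introduction}
An overparameterized model has many parameters that fit the training data, and the optimizer chooses among them. A common way to study this choice is to replace SGD by an SDE and compute the limit of the SDE \citep{pesme}. This uses the SDE at infinite time, whereas the standard approximation theorems hold on bounded intervals \citep{lte}. Bounds that are uniform in time are known under local or global strong convexity \citep{feng,liwang}, where the minimizer is isolated and there is nothing to choose. To our knowledge, it has remained open whether the approximation holds for all time when a nonconvex loss has a continuum of interpolating minimizers. At singular minimizers, where the Polyak--\L{}ojasiewicz (PL) inequality fails, we know of no general proof that SGD with a constant step size even converges.

We answer both questions for real-analytic models with the squared loss. Our contributions are the following:
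\begin{itemize}
\item \textbf{Convergence at every interpolating minimizer:} Started near any zero of the loss, SGD with constant step size converges to a nearby zero with high probability, at the rate that the \L{}ojasiewicz inequality gives for gradient flow (Theorem~\ref{th:local}). The step size only has to be below $2/\beta_\star$, where $\beta_\star$ is the largest minibatch sharpness. No convexity, PL or strong growth condition is needed. The result covers networks of any width and depth with analytic activations.

\item \textbf{Validity of the SDE for all time:} Whenever gradient flow converges to a zero of the loss, the weak error between SGD and its SDE tends to zero uniformly on $[0,\infty]$ (Theorems~\ref{th:singular} and~\ref{th:regular}). At regular minimizers the finite-horizon orders $\eta$ and $\eta^2$ persist. This gives a formula for the implicit bias of SGD to first order in $\eta$.

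\item \textbf{Matching lower bounds:} At singular minimizers the error can be an arbitrarily small power of $\eta$, or a power of $1/\log(1/\eta)$. Polynomial models with two parameters attain our rates (Theorem~\ref{th:lower}).
\end{itemize}

The difficulty at a singular minimizer is that the noise can have size $\sqrt L$ while the gradient of the loss $L$ is much smaller. The descent lemma then gives no progress. We subtract a damped Ornstein--Uhlenbeck process from the iterates and show that the remainder follows the gradient up to an error of size roughly $L$. The \L{}ojasiewicz exponent of an analytic function is always less than one, so the gradient dominates this error.

\subsection{Related Work}
\textbf{Diffusion approximation of SGD.} \citet{lte} prove weak approximation of orders one and two on bounded time intervals. Uniform-in-time results rely on strong convexity \citep{feng,liwang} or on mixing by non-degenerate noise \citep{cheng}. Both mechanisms erase old errors. Neither is available here, since an error along the set of minimizers is permanent. In the regular case we use the expansion of the Kolmogorov equation around gradient flow from \citet{feng}. Lemma~\ref{lem:track} is a stochastic version of the estimate of \citet{elkabetz}, which controls discretization error by accumulated negative curvature.

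\textbf{Convergence under interpolation.} SGD with constant step size converges under convexity, PL or strong growth conditions \citep{bassily,vaswani,wojtowytsch}, and under local conditions that include quadratic growth \citep{liu}. For the SDE, \citet{lugosi} and \citet{oberweis} stop the process when it leaves a PL region and use the exponential decay of the loss to bound the accumulated noise. We use this argument in the proof of Theorem~\ref{th:regular}.

\textbf{\L{}ojasiewicz theory and label noise.} Convergence on general analytic landscapes is classical for gradient flow and gradient descent \citep{loj,absil}. The stochastic versions of \citet{tadic} and \citet{dereich} assume vanishing step sizes or a prescribed decay of the noise. The decomposition of SGD into a slow part and an Ornstein--Uhlenbeck part with a frozen Hessian comes from the analysis of label noise by \citet{blanc} and \citet{damian}, and the latter also use a \L{}ojasiewicz inequality. There the noise level is fixed and the horizon is finite. Here the noise level depends on the fluctuation that it creates, and this feedback has to be controlled over infinitely many scales. Appendix~\ref{app:comparison} summarizes the comparison.

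\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. The norm $\|f\|_{C^j}$ is the supremum of the derivatives of $f$ of orders $0,\dots,j$, and $\N=\{0,1,\dots\}$. The positive constants $c,C$ may change from line to line. They may depend on the model, the sampling scheme and the reference trajectory, but never on the step size or on time.

\section{Problem Setup and Diffusion Models}
\subsection{Problem Setting}
Let $r:\R^p\to\R^n$ be a residual map with Jacobian $J$, and let
\[
L(x)=\tfrac12|r(x)|^2,\qquad \nabla L=J^Tr,\qquad \nabla^2L=J^TJ+\textstyle\sum_i r_i\nabla^2r_i .
\]
We index SGD by the times $t\in\eta\N$:
\begin{equation}\label{eq:sgd}
x_{t+\eta}=x_t-\eta J(x_t)^TB_t\,r(x_t).
\end{equation}
The $B_t$ are independent copies of a bounded, symmetric, positive semidefinite random matrix $B$ with $\E B=I$. In supervised learning, $r_i(x)=n^{-1/2}(h_i(x)-h_i^\star)$, where $h_i(x)$ is the prediction on the $i$th input and $h_i^\star$ is its label. A uniformly drawn minibatch $S$ corresponds to $B=\frac{n}{|S|}\operatorname{diag}(\one_S)$.

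\subsection{Diffusion Models and the Weak Error}
Write $B-I=\sum_j\zeta_jA_j$, a finite sum with deterministic matrices $A_j$ and centered, uncorrelated variables $\zeta_j$ of unit variance. The gradient noise has covariance $\Sigma=\sum_j(J^TA_jr)(J^TA_jr)^T$. The standard SDE model is
\begin{equation}\label{eq:sde}
dX_t=-\nabla L(X_t)\,dt-\sqrt\eta\sum_jJ(X_t)^TA_jr(X_t)\,dW^j_t,\qquad X_0=x_0 .
\end{equation}
Its coefficients are smooth, so it has a unique solution up to explosion. Any other square root of $\Sigma$ gives the same law. The second-order model $\tilde X$ of \citet{lte} has the additional drift $-\frac\eta2\nabla^2L\,\nabla L$. We study
\[
\cE(\eta)=\sup_{t\in\eta\N\cup\{\infty\}}\ \sup_{\|f\|_{C^5}\le1}\big|\E f(x_t)-\E f(X_t)\big|,
\]
and the error $\tilde\cE(\eta)$ obtained with $\tilde X$ in place of $X$. We set $f=0$ after an explosion, and at $t=\infty$ on paths that do not converge.

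To treat \eqref{eq:sgd} and \eqref{eq:sde} together, we write $z_t$ for either process and $\cF_t$ for its filtration. For SGD all times lie in $\eta\N$, the integral $\int_s^tg_u\,du$ means $\eta\sum_{s\le u<t}g_u$, and $\dot y_t$ means $(y_{t+\eta}-y_t)/\eta$. Then
\begin{equation}\label{eq:both}
dz_t=-\nabla L(z_t)\,dt-J(z_t)^TdM_t,
\end{equation}
where $dM_t=\eta(B_t-I)r(z_t)$ for SGD and $dM_t=\sqrt\eta\sum_jA_jr(z_t)dW_t^j$ for the SDE. Let $\tau$ be a stopping time, and let $K_u$ be adapted matrices with $\|K_u\|\le k(u)$ on $\{u<\tau\}$, where $k$ is deterministic. For $q\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\sup_{s\le t'\le t}\Big|\int_s^{t'}\one_{u<\tau}K_u\,dM_u\Big|\Big\|_q
\le C_q\sqrt\eta\,\Big(\int_s^tk(u)^2du\Big)^{1/2}\sup_{s\le u<t}\|r(z_u)\one_{u<\tau}\|_q .
\end{equation}
The same holds conditionally on $\cF_s$, and then $k$ may be $\cF_s$-measurable.

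\section{Convergence and Approximation in the Interpolation Regime}
We first prove local convergence, and then use it to compare the processes for all time. We make two assumptions.

\begin{assumption}\label{as:analytic}
The map $r$ is real-analytic.
\end{assumption}

\begin{assumption}\label{as:flow}
Let $\varphi_t$ be the flow of $-\nabla L$. The trajectory $\bar x_t=\varphi_t(x_0)$ converges to a point $x^\star$ with $r(x^\star)=0$.
\end{assumption}

By the theorem of \citet{loj}, Assumption~\ref{as:flow} holds as soon as the trajectory is bounded and its loss tends to zero. His gradient inequality states that every zero $x^\star$ of $r$ has a neighborhood on which
\begin{equation}\label{eq:loj}
|\nabla L(x)|\ge\mu\,|r(x)|^{2-1/\kappa}
\end{equation}
for some $\mu>0$ and $\kappa\in[1,\infty)$. We then say that $x^\star$ has \emph{order} $\kappa$. The usual \L{}ojasiewicz exponent is $1-\frac1{2\kappa}$, and the model case is $r(x)=x^\kappa$. A zero of order $\kappa$ also has every larger order. We call $x^\star$ \emph{regular} if it has order one, which is the local PL inequality, and \emph{singular} otherwise. The following dichotomy is standard; compare \citet{feehan}.

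\begin{lemma}[Regular and singular zeros]\label{lem:normal}
Near a regular zero there are analytic coordinates $(u,v)$ in which $L=\frac12|u|^2$. Every order of a singular zero is at least $2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The analytic splitting lemma gives coordinates in which $L=\frac12|u|^2+g(v)$, where $g\ge0$ and $g(v)=O(|v|^3)$. If $g\equiv0$, the zero is regular. Otherwise the lowest homogeneous term of $g$ has even degree $j\ge4$. Along a ray in $\{u=0\}$ on which this term is nonzero, $|r|\asymp|v|^{j/2}$ and $|\nabla L|=O(|v|^{j-1})$. Then \eqref{eq:loj} forces $\kappa\ge j/2\ge2$.
\end{proof}

\begin{remark}\label{rem:growth}
Singular zeros cannot be dismissed as exceptional: Appendix~\ref{app:quadratic} recalls a teacher--student problem in which all zeros are singular. The strong growth condition $\E|J^TBr|^2\le C|\nabla L|^2$ typically fails at such zeros. For batch size one, if all $\nabla r_i(x^\star)\ne0$, then $\E|J^TBr|^2=n\sum_ir_i^2|\nabla r_i|^2\asymp L$ near $x^\star$. In this case strong growth is equivalent to the PL inequality.
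\end{remark}

For a zero $x^\star$, let $J_\star=J(x^\star)$ and $\beta_\star=\operatorname{ess\,sup}\|J_\star^TBJ_\star\|$.

\begin{theorem}[Convergence with constant step size]\label{th:local}
Under Assumption~\ref{as:analytic}, let $x^\star$ be a zero of order $\kappa\ge2$. Fix $N\ge1$ and $\bar\eta>0$ with $\bar\eta\beta_\star<2$. There are $\delta,C>0$ with the following property. If $\eta\le\bar\eta$, $|z_0-x^\star|\le\delta$, $0<R_0\le\delta$ and $|r(z_0)|\le R_0$, then there is an event $G$ with $\bP(G)\ge1-CR_0^N$ on which SGD converges to a zero $z_\infty$ of $r$. Moreover, for all $t$,
\[
|z_t-z_\infty|\le C\big(R_0^{2/\kappa-2}+t\big)^{-\frac1{2\kappa-2}}\ \text{ on }G,
\qquad
\E[L(z_t)\one_G]\le C\big(R_0^{2/\kappa-2}+t\big)^{-\frac\kappa{\kappa-1}} .
\]
In particular, $\sup_t|z_t-z_0|\le CR_0^{1/\kappa}$ on $G$. The same holds for the SDE \eqref{eq:sde} if $\bar\eta$ is small enough, depending on $N$.
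\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We split $z$ into a fluctuation $\xi$ and a remainder $y$. Step 1 shows pathwise that $y$ converges as long as $\xi$ is small. Steps 2 and 3 show that $\xi$ stays small.

Put $\gamma=1/(4\kappa)$ and $q=(N+2)/\gamma$. We will choose a large $A\ge2$, then a small $\varepsilon$, and finally a small $\delta$. The constants $c,C$ do not depend on $\varepsilon$ or $\delta$. We work in the ball of radius $\varepsilon$ around $x^\star$, on which \eqref{eq:loj} holds. Since $\|\nabla^2L(x^\star)\|=\|J_\star\|^2\le\beta_\star$, we may assume that on this ball
\begin{equation}\label{eq:step}
\bar\eta\|\nabla^2L\|\le2-c,\qquad\bar\eta(\|J\|^2+\varepsilon)\le2-c .
\end{equation}

For $m\in\N$ let $R_m=2^{-m}R_0$ and $\rho_m=R_m^{1-\gamma}$. Choose a multiple $\lambda_m$ of $\eta$ and a multiple $T_m$ of $\lambda_m$ with
\[
R_m^{2\gamma-1}\le\lambda_m\le2R_m^{2\gamma-1},\qquad AR_m^{2/\kappa-2}\le T_m\le2AR_m^{2/\kappa-2}.
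\]
This is possible for small $\delta$ because $\kappa\ge2$. Epoch $m$ is the interval $[t_m,t_{m+1})$, where $t_0=0$ and $t_{m+1}=t_m+T_m$. We divide it into blocks of length $\lambda_m$. Within an epoch we drop the index $m$. For small $\delta$,
\begin{equation}\label{eq:scales}
R\le\rho\le2/\lambda\le\varepsilon/2,\qquad\rho\lambda\le2R^\gamma,\qquad\rho^2\lambda^{-2}T\le2AR^{2+2\gamma}.
\end{equation}

Set $\xi_0=0$ and $y_t=z_t-\xi_t$. On the block that starts at time $s$, let
\begin{equation}\label{eq:xi}
d\xi_t=-(H_s+\lambda^{-1}I)\xi_t\,dt-J(z_t)^TdM_t,\qquad H_s=J(y_s)^TJ(y_s).
\end{equation}
The process $\xi$ is not reset between blocks. Let $\tau$ be the first time at which one of the conditions
\begin{equation}\label{eq:tau}
|\xi_t|<\rho_m,\qquad|r(y_t)|<2R_m,\qquad|y_t-x^\star|<\varepsilon/2
\end{equation}
fails, where $m$ is the epoch containing $t$.

\emph{Step 1: the remainder descends.} By \eqref{eq:both} and \eqref{eq:xi}, $\dot y_t=-\nabla L(y_t)+e_t$, where
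\[
e_t=\int_0^1\big(H_s-\nabla^2L(y_t+\theta\xi_t)\big)\xi_t\,d\theta+\lambda^{-1}\xi_t .
\]
In the ball we have $\|H_s-\nabla^2L(x)\|\le C(|x-y_s|+|r(x)|)$. Hence $|e_t|\le C\rho(|y_t-y_s|+\lambda^{-1})$ for $t<\tau$. Also, $|y_t-y_s|^2\le\lambda\int_s^t|\dot y|^2$. We square, integrate over the blocks of the epoch and use \eqref{eq:scales}. For $t_m\le t\le t_{m+1}\wedge\tau$, this gives
\begin{equation}\label{eq:error}
\int_{t_m}^t|e|^2\le CR^{2\gamma}\Big(\int_{t_m}^t|\dot y|^2+AR^2\Big).
\end{equation}
Next, $\langle\nabla L(y),\dot y\rangle=\langle e,\dot y\rangle-|\dot y|^2$. For SGD, a step of $y$ taken before $\tau$ has length at most $C\rho$, so it stays in the ball. By \eqref{eq:step}, its second-order Taylor term is at most $\eta(1-c/2)|\dot y|^2$. For both processes, Young's inequality therefore yields
\begin{equation}\label{eq:descent}
L(y_t)-L(y_{t'})\le-c\int_{t'}^t|\dot y|^2+C\int_{t'}^t|e|^2,\qquad t'\le t\le\tau .
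\end{equation}

Suppose that $|r(y_{t_m})|\le R$, which holds for $m=0$. Insert \eqref{eq:error} into \eqref{eq:descent} with $t'=t_m$. If $\delta$ is small in terms of $A$, we obtain $\int_{t_m}^t|\dot y|^2\le CR^2$, and then $\int_{t_m}^t|e|^2\le CAR^{2+2\gamma}$. Thus, for $t_m\le t'\le t\le t_{m+1}\wedge\tau$,
\begin{equation}\label{eq:energy}
\int_{t_m}^t\big(|\dot y|^2+|\nabla L(y)|^2\big)\le C_1R^2,\qquad L(y_t)\le L(y_{t'})+\frac{R^2}{32},
\end{equation}
where $C_1$ does not depend on $A$. In particular $|r(y_t)|<2R$. If $t_{m+1}\le\tau$, then some time $t'$ in the epoch satisfies
\[
\mu^2|r(y_{t'})|^{4-2/\kappa}\le|\nabla L(y_{t'})|^2\le C_1R^2/T\le(C_1/A)R^{4-2/\kappa}.
\]
Fix $A$ so large that this implies $|r(y_{t'})|\le R/4$. Then $L(y_{t_{m+1}})\le R^2/16$ by \eqref{eq:energy}, so $|r(y_{t_{m+1}})|\le R_{m+1}$. By induction, \eqref{eq:energy} holds in every epoch up to time $\tau$.

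By Cauchy--Schwarz, the path of $y$ in epoch $m$ has length at most $(C_1T_m)^{1/2}R_m\le CR_m^{1/\kappa}$. Hence $|y_t-x^\star|\le\delta+C\delta^{1/\kappa}<\varepsilon/2$ for $t\le\tau$. We conclude that only the first condition in \eqref{eq:tau} can fail at time $\tau$.

\emph{Step 2: moments of the fluctuation.} Let $\hat\xi_t=\xi_t\one_{t\le\tau}$. We claim that
\begin{equation}\label{eq:moment}
\|\hat\xi_t\|_q\le CR_m\qquad\text{for all $t$ in epoch $m$.}
\end{equation}
Fix a block $[s,s+\lambda]$ and work on $\{s<\tau\}$. Write $\|\cdot\|_{q,s}$ for the $L^q$ norm conditional on $\cF_s$. Let $\Pi$ be the orthogonal projection onto the range of $J_\star^T$, and let
\[
Z=\sup_{s\le t\le s+\lambda}\|\hat\xi_t\|_{q,s},\qquad Y=\sup_{s\le t\le s+\lambda}\|\Pi\hat\xi_t\|_{q,s}.
\]
Both are finite because $\hat\xi$ is bounded.

For SGD put $h=\eta$ and $S(u)=(I-\eta(H_s+\lambda^{-1}I))^{u/\eta}$. For the SDE put $h=0$ and $S(u)=\exp(-u(H_s+\lambda^{-1}I))$. Then
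\[
\xi_t=S(t-s)\xi_s-\int_s^tS(t-u-h)J(z_u)^TdM_u .
\]
Let $\nu_i$ be the eigenvalues of $H_s$, and let $\nu_i'=\nu_i+\lambda^{-1}$. By \eqref{eq:step}, for small $\delta$,
\[
\|S(u)\|\le e^{-u/\lambda},\qquad\int_0^\infty\|S(u)J(y_s)^T\|_F^2\,du=\sum_i\frac{\nu_i}{\nu_i'(2-h\nu_i')}\le C .
\]
The second bound needs no lower bound on the nonzero $\nu_i$, because a direction with little curvature also receives little noise. For $u<\tau$, \eqref{eq:energy} and \eqref{eq:scales} give $|z_u-y_s|\le C\sqrt\lambda R+\rho\le C\lambda^{-1/2}$. We can therefore apply \eqref{eq:bdg} with
\[
k(u)=\|S(t-u-h)J(y_s)^T\|_F+C\lambda^{-1/2},\qquad\int_s^tk(u)^2du\le C .
\]
For $u<\tau$ we also have
\begin{equation}\label{eq:residual}
r(z_u)=J_\star\Pi\xi_u+O(R+\varepsilon|\xi_u|).
\end{equation}
It follows that
\begin{equation}\label{eq:conv}
\|\hat\xi_t\|_{q,s}\le e^{-(t-s)/\lambda}|\xi_s|+C\sqrt\eta\,(R+Y+\varepsilon Z).
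\end{equation}

For the SDE, use $Y\le Z$ and take $\bar\eta$ small. Since $e^{-1}<0.4$, \eqref{eq:conv} gives
\begin{equation}\label{eq:contract}
Z\le C(|\xi_s|+R),\qquad\big\||\hat\xi_{s+\lambda}|_*\big\|_{q,s}\le0.4\,|\xi_s|_*+CR,
\end{equation}
with $|\cdot|_*=|\cdot|$.

For SGD the step size need not be small, so we bound $Y$ separately. Put $Q_t=J_\star^TB_tJ_\star$, which commutes with $\Pi$. By \eqref{eq:xi} and \eqref{eq:residual}, for $t<\tau$,
\[
\Pi\xi_{t+\eta}=(I-\eta Q_t)\Pi\xi_t+O\big(\eta(R+\varepsilon|\xi_t|)\big).
\]
For $w$ in the range of $\Pi$ we have $\E[w^TQ_tw]=|J_\star w|^2\ge c|w|^2$ and
\[
|(I-\eta Q_t)w|^2\le|w|^2-\eta(2-\bar\eta\beta_\star)\,w^TQ_tw\le|w|^2 .
\]
Hence $\E|(I-\eta Q_t)w|^q\le(1-c\eta)|w|^q$. Iterating with Minkowski's inequality gives
\[
\|\Pi\hat\xi_t\|_{q,s}\le e^{-c(t-s)}|\Pi\xi_s|+C(R+\varepsilon Z).
\]
Insert this into \eqref{eq:conv}. For small $\varepsilon$ we get $Z\le C(|\xi_s|+R)$, and then
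\begin{align*}
\|\hat\xi_{s+\lambda}\|_{q,s}&\le(e^{-1}+C\varepsilon)|\xi_s|+C_2|\Pi\xi_s|+CR,\\
\|\Pi\hat\xi_{s+\lambda}\|_{q,s}&\le(e^{-c\lambda}+C\varepsilon)|\xi_s|+CR .
\end{align*}
For small $\varepsilon$ and $\delta$, this proves \eqref{eq:contract} with the norm $|\xi|_*=|\xi|+\frac52C_2|\Pi\xi|$.

On $\{s\ge\tau\}$ we have $\hat\xi_t=0$ for all $t>s$. So for both processes $\||\hat\xi_{s+\lambda}|_*\|_q\le0.4\||\hat\xi_s|_*\|_q+CR$. From one block to the next, $R$ decreases by a factor of at most two. Since $2\cdot0.4<1$, the ratio $\||\hat\xi_s|_*\|_q/R$ is bounded over all block starts. The bound on $Z$ in \eqref{eq:contract} now gives \eqref{eq:moment}.

\emph{Step 3: the exit probability.} Cover epoch $m$ by at most $CT_m$ intervals $[a,b)$ of length at most $1+\bar\eta$. On each of them, \eqref{eq:xi} gives
\[
\sup_{a\le t<b}|\hat\xi_t|\le|\hat\xi_a|+C\int_a^b|\hat\xi_u|\,du+\sup_{a\le t<b}\Big|\int_a^t\one_{u<\tau}J(z_u)^TdM_u\Big| .
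\]
By \eqref{eq:bdg}, \eqref{eq:moment} and \eqref{eq:residual}, the right side has $L^q$ norm at most $CR_m$. Step 1 and Markov's inequality give
\[
\bP(\tau<\infty)\le C\sum_mT_m(R_m/\rho_m)^q\le C\sum_mR_m^{\gamma q-2}\le CR_0^N .
\]
Let $G=\{\tau=\infty\}$. On $G$, the path of $y$ has finite length, $r(y_t)\to0$ and $\xi_t\to0$. For $t$ in epoch $m$ we have $|z_t-z_\infty|\le CR_m^{1/\kappa}+\rho_m\le CR_m^{1/\kappa}$. By \eqref{eq:moment} and \eqref{eq:residual}, $\E[L(z_t)\one_G]\le CR_m^2$. Finally, $R_0^{2/\kappa-2}+t\le CR_m^{2/\kappa-2}$ in epoch $m$, which gives the stated rates.
\end{proof}

The constant $2$ in the step size condition cannot be increased, as $r(x)=x$ with $B=1$ shows. For neural networks, the condition involves only the diagonal of the tangent kernel.

\begin{corollary}[Convergence for neural networks]\label{cor:nn}
Consider a feedforward network of any width and depth with analytic activations, such as $\tanh$, softplus or GELU. Train it on the squared loss by SGD with batch size one. Let $x^\star$ interpolate the data, and suppose that $\eta\max_i|\nabla h_i(x^\star)|^2<2$. Then, for every $N$, SGD converges to an interpolator with probability $1-O(|x_0-x^\star|^N)$ as $x_0\to x^\star$.
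\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:nn}]
The residual map is analytic, so $x^\star$ has some order $\kappa\ge2$. Moreover, $\beta_\star=\max_i|\nabla h_i(x^\star)|^2$. Apply Theorem~\ref{th:local} with $R_0=C|x_0-x^\star|$.
\end{proof}

To use Theorem~\ref{th:local} from a distant starting point, we need to know how long the processes follow gradient flow. Suppose that Assumption~\ref{as:flow} holds and that $x^\star$ has order $\kappa\ge2$. For large $t$, as long as $r(\bar x_t)\neq0$, \eqref{eq:loj} gives
\[
\tfrac d{dt}|r(\bar x_t)|\le-\mu^2|r(\bar x_t)|^{3-2/\kappa},\qquad\tfrac d{dt}|r(\bar x_t)|^{1/\kappa}\le-\tfrac\mu\kappa|\nabla L(\bar x_t)| .
\]
Integrating, we obtain the classical estimates
\begin{equation}\label{eq:flow}
|r(\bar x_t)|\le Cw_t,\qquad|\bar x_t-x^\star|\le Cw_t^{1/\kappa},\qquad w_t:=(1+t)^{-\frac\kappa{2\kappa-2}} .
\end{equation}

\begin{lemma}[Tracking of gradient flow]\label{lem:track}
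Let $z$ be any of $x$, $X$ and $\tilde X$. For all small $\eta$, all $T\in\eta\N$ and all $0<\varepsilon\le w_T$,
\[
\bP\Big(\sup_{t\le T}|z_t-\bar x_t|\ge\varepsilon\Big)\le\frac{C\eta^2}{\varepsilon^4}\exp\Big(C_3\int_0^Tw_t\,dt\Big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $\Delta_t=z_t-\bar x_t$ and $V_t=|\Delta_t|^2+\eta$, and stop when $|\Delta_t|\ge\varepsilon$. Before this time, $|r|\le Cw_t$ on the segment from $\bar x_t$ to $z_t$. Hence $-Cw_tI\preceq\nabla^2L\preceq CI$ on that segment.

For the two SDEs, It\^o's formula shows that $V$ has drift at most $Cw_tV_t$ and quadratic variation rate at most $C\eta w_t^2|\Delta_t|^2\le Cw_tV_t^2$. So $V^2$ has drift at most $C_3w_tV_t^2$.

For SGD, we have $\bar x_{t+\eta}=\bar x_t-\eta\nabla L(\bar x_t)+O(\eta^2w_t)$. Therefore $\Delta_{t+\eta}=a+\zeta$, where $a$ is $\cF_t$-measurable, $\zeta$ is conditionally centered, and
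\[
|a|\le|\Delta_t|+C\eta w_t\sqrt{V_t},\qquad|\zeta|\le C\eta w_t .
\]
Since $\eta\le V_t$, the conditional mean of $V_{t+\eta}$ is at most $(1+C\eta w_t)V_t$ and its conditional variance is at most $C\eta w_tV_t^2$. So $\E[V_{t+\eta}^2\mid\cF_t]\le(1+C_3\eta w_t)V_t^2$.

In all cases, the stopped process $V_t^2\exp(-C_3\int_0^tw)$ is a nonnegative supermartingale that starts at $\eta^2$. The maximal inequality proves the claim. The discrete and continuous integrals of $w$ differ by at most $\eta$, so either may be used in the statement.
\end{proof}

\begin{theorem}[Uniform-in-time approximation at singular zeros]\label{th:singular}
Under Assumptions~\ref{as:analytic} and~\ref{as:flow}, let $x^\star$ have order $\kappa\ge2$. There is $\vartheta>0$ such that, with
\[
\epsilon_\kappa(\eta)=\begin{cases}\eta^{\vartheta},&\kappa=2,\\(\log\frac1\eta)^{-1/(\kappa-2)},&\kappa>2,\end{cases}
\]
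the following holds for all small $\eta$. With probability at least $1-C\epsilon_\kappa(\eta)$, each of $x$ and $X$ converges to a zero of $r$ and stays within $C\epsilon_\kappa(\eta)$ of $\bar x_t$ at all times. Consequently,
\[
\cE(\eta)\le C\epsilon_\kappa(\eta).
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:singular}]
We use Lemma~\ref{lem:track} with $\varepsilon=w_T$ for as long as possible, and Theorem~\ref{th:local} afterwards.

If $\kappa=2$, then $\int_0^Tw=\log(1+T)$, and we take the largest $T\in\eta\N$ with $(1+T)^{C_3+4}\le1/\eta$. If $\kappa>2$, then $\int_0^Tw\le C(1+T)^{(\kappa-2)/(2\kappa-2)}$. We take the largest $T\in\eta\N$ with $(1+T)^{(\kappa-2)/(2\kappa-2)}\le c\log\frac1\eta$, where $c$ is so small that the exponential in Lemma~\ref{lem:track} is at most $\eta^{-1/2}$. In both cases the probability in the lemma is at most $C\eta$, and $w_T^{1/\kappa}\le C\epsilon_\kappa(\eta)$ with $\vartheta=1/(2C_3+8)$.

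Outside this event, \eqref{eq:flow} gives $|r(z_T)|\le Cw_T$ and $|z_T-x^\star|\le Cw_T^{1/\kappa}$. Apply the Markov property and Theorem~\ref{th:local} with $N=1$ and $R_0=Cw_T$. With conditional probability at least $1-Cw_T$, the process converges to a zero and stays within $Cw_T^{1/\kappa}$ of $x^\star$ after time $T$. By \eqref{eq:flow}, so does $\bar x$. The bound on $\cE$ follows because the test functions are bounded and Lipschitz.
\end{proof}

At a regular zero much more is true, because the limit of gradient flow depends smoothly on the starting point. Let $\cO$ be the set of points whose flow converges to a regular zero, and let $\Phi=\lim_{t\to\infty}\varphi_t$ on $\cO$. Smoothness of such limit maps goes back to \citet{falconer}. We need the following quantitative form.

\begin{lemma}[Regularity of the flow]\label{lem:flow}
The set $\cO$ is open and $\Phi$ is smooth on it. For every compact $K\subset\cO$ and every $j$,
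\[
\|\varphi_t-\Phi\|_{C^j(K)}+\|r\circ\varphi_t\|_{C^j(K)}\le Ce^{-ct}.
\]
The forward orbit of $K$ has compact closure in $\cO$, and $|\nabla L|^2\ge cL$ on $K$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:flow}]
In the coordinates of Lemma~\ref{lem:normal}, the flow reads $(\dot u,\dot v)=-P(u,v)(u,0)$, where the matrix $P$ is analytic and $P(0)$ is positive definite. Extend $P$, $r$ and the coordinates to a complex ball so small that $\operatorname{Re}(\bar u^TP_{11}u)\ge c|u|^2$. In this ball $|u_t|\le e^{-ct}|u_0|$, and the speed is at most $C|u_t|$. So solutions that start in a smaller ball stay in the first one and converge exponentially fast. They are holomorphic in the starting point. The map $r$ vanishes on the real, hence on the complex, set $\{u=0\}$, so $|r|\le C|u|$. Cauchy's estimates give the bounds near each regular zero, and the real limits are again regular zeros.

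Every point of $\cO$ has a neighborhood that the flow carries into such a ball in a fixed time. This proves openness, and the bounds on $K$ follow by compactness. By uniform convergence, the closure of the forward orbit is $\Phi(K)\cup\bigcup_t\varphi_t(K)$. Finally, every critical point in $\cO$ is a regular zero, so the PL inequality holds near each point of $K$.
\end{proof}

\begin{theorem}[Uniform-in-time approximation at regular zeros]\label{th:regular}
Under Assumptions~\ref{as:analytic} and~\ref{as:flow}, let $x^\star$ be regular. Then, for all small $\eta$,
\[
\cE(\eta)\le C\eta,\qquad\tilde\cE(\eta)\le C\eta^2 .
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:regular}]
We first confine the three processes to a compact set. We then show that the local errors are proportional to $|r|$, which is integrable in time. Define
\[
Dg=-\langle\nabla L,\nabla g\rangle,\qquad\cA_0g=\tfrac12\Tr(\Sigma\nabla^2g),\qquad\cA g=\cA_0g-\tfrac12\langle\nabla^2L\nabla L,\nabla g\rangle .
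\]
The generators of $X$ and $\tilde X$ are $D+\eta\cA_0$ and $D+\eta\cA$. A direct calculation gives
\begin{equation}\label{eq:identity}
\cA g+\tfrac12D^2g=\tfrac12\Tr\big((\Sigma+\nabla L\nabla L^T)\nabla^2g\big).
\end{equation}

\emph{Step 1: confinement.} Choose $d>0$ such that the closed $2d$-neighborhood $K$ of the trajectory $\bar x$ lies in $\cO$. Let $z$ be any of the three processes, and let $\sigma$ be its exit time from the open $d$-neighborhood. For small $\eta$, an SGD step taken before $\sigma$ stays in $K$. Before $\sigma$, the drift of $L(z_t)$ is at most $-|\nabla L|^2+C\eta L\le-cL$. Hence $\E[L(z_t)\one_{t<\sigma}]\le Ce^{-ct}$ and
\begin{equation}\label{eq:integrable}
\E\int_0^\sigma\big(|r(z_t)|+|r(z_t)|^2\big)dt\le C .
\end{equation}
On $\{\sigma=\infty\}$, the drift of $z$ is thus integrable and its quadratic variation is finite, so $z$ converges almost surely.

We claim that $\bP(\sigma<\infty)\le C\eta^2$. The function $V=L+|\Phi-x^\star|^2$ vanishes only at $x^\star$. So $V\ge v_0>0$ on $\{d\le|x-x^\star|\le2d\}$. Since $\Phi$ is invariant under the flow, $DV=-|\nabla L|^2$ and $D^2V=O(|r|^2)$ on $K$. By \eqref{eq:identity}, $\cA V$ and $\cA_0V$ are $O(|r|^2)$. For the SDEs, $V(z_t)$ therefore has drift at most $-c|r|^2$ and quadratic variation rate at most $C\eta|r|^2$. For SGD, its increments are bounded by $C\eta|r|$ and have conditional mean at most $-c\eta|r|^2$. By It\^o's formula or Hoeffding's lemma, $\exp(aV(z_{t\wedge\sigma})/\eta)$ is a supermartingale for a small constant $a>0$.

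A regular zero also has order $2$, so Lemma~\ref{lem:track} applies. Take $T\in\eta\N$ within distance one of a large constant, and take $\varepsilon$ small and fixed. With probability $1-C\eta^2$ we then have $\sigma>T$, $|z_T-x^\star|<d$ and $V(z_T)\le v_0/2$. From such a state, the process leaves the $d$-ball around $x^\star$ with probability at most $e^{-av_0/(2\eta)}$. This proves the claim.

\emph{Step 2: expansion.} For $\|f\|_{C^5}\le1$ let
\[
F_0(t,x)=f(\varphi_t(x)),\qquad F_1(t,x)=\int_0^t\big(\cA F_0(t-s,\cdot)\big)(\varphi_s(x))\,ds,\qquad U=F_0+\eta F_1,
\]
where the integral is an ordinary one. Then $\partial_tF_0=DF_0$, $\partial_tF_1=DF_1+\cA F_0$ and $U(0,\cdot)=f$. By Lemma~\ref{lem:flow}, $F_0(t,\cdot)$ is bounded in $C^5$ on compact subsets of $\cO$, uniformly in $t$. Every coefficient of $\cA$ is a linear combination of the $r_i$ with smooth coefficients. The integrand of $F_1$ therefore has $C^3(K)$ norm at most $Ce^{-cs}$, and $\sup_t\|F_1(t,\cdot)\|_{C^3(K)}\le C$. On $K$, uniformly in $t$, it follows that
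\begin{equation}\label{eq:localsde}
(\partial_t-D-\eta\cA)U=-\eta^2\cA F_1=O(\eta^2|r|).
\end{equation}
The equations for $F_0$ and $F_1$ also give $\partial_t^2U=D^2U+O(\eta|r|)$ and $\partial_t^3U=O(|r|)$. Taylor's formula in time yields
\[
U(t+\eta,\cdot)=U+\eta DU+\eta^2\big(\cA U+\tfrac12D^2U\big)+O(\eta^3|r|),
\]
with the right side evaluated at time $t$. By Taylor's formula in space and \eqref{eq:identity}, one step of SGD has the same expansion. So, on the $d$-neighborhood,
\begin{equation}\label{eq:localsgd}
\E\,U\big(t,x-\eta J(x)^TBr(x)\big)=U(t+\eta,x)+O(\eta^3|r(x)|).
\end{equation}
Use It\^o's formula and \eqref{eq:localsde} for $z=\tilde X$, or sum \eqref{eq:localsgd} for $z=x$. By \eqref{eq:integrable},
\[
\big|\E\,U(t-t\wedge\sigma,z_{t\wedge\sigma})-U(t,x_0)\big|\le C\eta^2\,\E\int_0^\sigma|r(z_s)|\,ds\le C\eta^2 .
\]
Since $U$ is bounded on $K$ and $\bP(\sigma<\infty)\le C\eta^2$, both processes satisfy
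\begin{equation}\label{eq:expansion}
\E f(z_t)=F_0(t,x_0)+\eta F_1(t,x_0)+O(\eta^2)
\end{equation}
uniformly in $t$. For $X$, the same argument gives \eqref{eq:expansion} with $\cA_0$ in place of $\cA$ in the definition of $F_1$. Subtracting proves both bounds at finite times. They extend to $t=\infty$ by dominated convergence on $\{\sigma=\infty\}$.
\end{proof}

\begin{corollary}[Implicit bias to first order]\label{cor:bias}
In the setting of Theorem~\ref{th:regular}, let $\|f\|_{C^5}\le1$ and $F=f\circ\Phi$. Then
\[
\E f(x_\infty)=f(x^\star)+\frac\eta2\int_0^\infty\Tr\big((\Sigma+\nabla L\nabla L^T)\nabla^2F\big)(\bar x_s)\,ds+O(\eta^2).
\]
The same formula holds for $\tilde X_\infty$. For $X_\infty$ it holds without the term $\nabla L\nabla L^T$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Let $t\to\infty$ in \eqref{eq:expansion}. By Lemma~\ref{lem:flow} and dominated convergence, $F_1(t,x_0)\to\int_0^\infty\cA F(\bar x_s)ds$. Since $DF=0$, \eqref{eq:identity} identifies the integrand. For $X$, the integrand is $\cA_0F$.
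\end{proof}

\section{Lower Bounds}
In this section we show that the slow rates of Theorem~\ref{th:singular} do occur. In our examples, gradient flow reaches a singular zero along an unstable curve. Discrete steps leave this curve, and the iterates stop at a different interpolator.

\begin{theorem}[Optimality of the rates]\label{th:lower}
There are polynomial models satisfying Assumptions~\ref{as:analytic} and~\ref{as:flow} with the following properties for all small $\eta$.
\begin{enumerate}
\item[(i)] With $x^\star$ regular: $\cE(\eta)\ge c\eta$ and $\tilde\cE(\eta)\ge c\eta^2$.
\item[(ii)] For any given $\vartheta>0$, with $x^\star$ of order $2$: $\cE(\eta)\ge c\eta^\vartheta$.
\item[(iii)] For any integer $\kappa\ge3$, with $x^\star$ of order $\kappa$: $\cE(\eta)\ge c(\log\frac1\eta)^{-1/(\kappa-2)}$.
\end{enumerate}
In (ii) and (iii), the bound holds for the error at $t=\infty$.
\end{theorem}
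\begin{proof}[Proof of Theorem~\ref{th:lower}]
We take $n=1$ and $B=1$, so that $X$ is gradient flow. For (i), let $r(x)=x$ and $x_0=1$. At step $k=\lfloor1/\eta\rfloor$, compare $(1-\eta)^k$ with $e^{-k\eta}$ and $e^{-k(\eta+\eta^2/2)}$, using a test function that is linear on $[0,1]$.

For (ii) and (iii), fix an integer $\kappa\ge2$ and $\alpha\ge4$. For $x=(x^{(1)},x^{(2)})\in\R^2$, let
\[
u=x^{(1)}x^{(2)},\qquad v=\tfrac12\big(1+(x^{(2)})^2-(x^{(1)})^2\big),\qquad r=u^\kappa-\alpha v^2 .
\]
The gradients of $u$ and $v$ are orthogonal. Both have squared norm $s=|x|^2=((1-2v)^2+4u^2)^{1/2}$. Near $x^\star=(1,0)$, where $u=v=0$,
\[
|\nabla L|\ge c|r|\,(|u|^{\kappa-1}+|v|)\ge c|r|^{2-1/\kappa},
\]
so $x^\star$ has order $\kappa$. Start at the point with $u=\frac12$, $v=0$ and $x^{(1)}>0$. Gradient flow satisfies $\dot u=-\kappa su^{\kappa-1}r$ and $\dot v=2\alpha svr$. It keeps $v=0$ and converges to $x^\star$.

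Put $a=\kappa u^{\kappa-1}r$ and $b=-2\alpha vr$. Since $u$ and $v$ are quadratic, one discrete step gives exactly
\begin{align*}
u'&=u-\eta sa+\eta^2\big[(a^2-b^2)u-ab(1-2v)\big],\\
v'&=v-\eta sb+\tfrac12\eta^2\big[(a^2-b^2)(1-2v)+4abu\big].
\end{align*}
Consider the region $\{0<u\le\frac12,\ v\ge0,\ r>0\}$. There $v\le\frac14$, $\frac12\le s\le2$ and $r\le u^\kappa$. Hence
\begin{align*}
u'&=u-\eta s\kappa u^{\kappa-1}r\,(1+O(\eta)),\\
v'&=v+2\alpha\eta svr\,(1+O(\eta))+\tfrac12\eta^2a^2(1-2v).
\end{align*}
The step has length $O(\eta r)$, so also $r'=r(1+O(\eta))$. For small $\eta$ the region is therefore invariant.

Let $u_k,v_k$ be the values after $k$ steps. Then $u_1\ge\frac14$ and $v_1\ge c\eta^2$. Every later step satisfies
\[
\log\frac{v'}v\ge2\alpha\eta sr(1-C\eta),\qquad\int_{u'}^u\theta^{1-\kappa}d\theta\le\kappa\eta sr(1+C\eta).
\]
Summing over the steps and using $v_k\le\frac14$, we obtain
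\[
\frac\alpha\kappa\int_{u_k}^{u_1}\theta^{1-\kappa}d\theta\le\log\frac{v_k}{v_1}\le\log\frac C{\eta^2}\qquad\text{for all }k\ge1 .
\]
For $\kappa=2$ this gives $u_k\ge c\eta^{4/\alpha}$, and we choose $\alpha\ge4/\vartheta$. For $\kappa\ge3$ it gives $u_k\ge c(\log\frac1\eta)^{-1/(\kappa-2)}$. The iterates converge by Theorem~\ref{th:singular}, while $u(X_\infty)=0$. It remains to take a test function that equals a fixed positive multiple of $u$ on $\{|x|^2\le2\}$.
\end{proof}

\begin{remark}
The examples use exact gradients. The bounds persist with sampling noise in further coordinates, for instance with per-sample losses $\frac12r^2+\frac12c_i^2(x^{(3)})^2$, since the first two coordinates evolve as before. The upper bound of Theorem~\ref{th:singular} also holds with gradient flow in place of the SDE. Thus, in the worst case over singular models of a given integer order, the standard SDE approximates SGD at the same rate as gradient flow does.
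\end{remark}

\section{Conclusion}
For analytic least-squares models, the SDE approximation of SGD is valid for all time whenever gradient flow converges to an interpolator. Its worst-case accuracy is determined by the \L{}ojasiewicz order of that interpolator. We also showed that SGD with any step size below $2/\beta_\star$ converges locally at every interpolator.

Our constants depend on the model, and we have not tracked their dependence on width or sample size. The lower bounds at singular zeros concern the first-order SDE and specially chosen starting points. It remains open whether almost every starting point gives a polynomial rate, and whether higher-order SDEs improve the worst case at singular zeros.

\begin{thebibliography}{99}
\small
\bibitem[Absil et al.(2005)]{absil} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 2005.
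\bibitem[Bassily et al.(2018)]{bassily} R. Bassily, M. Belkin and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
\bibitem[Blanc et al.(2020)]{blanc} G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Cheng et al.(2020)]{cheng} X. Cheng, D. Yin, P. Bartlett and M. Jordan. Stochastic gradient and Langevin processes. \emph{ICML}, 2020.
\bibitem[Damian et al.(2021)]{damian} A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Dereich and Kassing(2021)]{dereich} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L{}ojasiewicz-landscapes. arXiv:2102.09385, 2021.
\bibitem[Elkabetz and Cohen(2021)]{elkabetz} O. Elkabetz and N. Cohen. Continuous vs.\ discrete optimization of deep neural networks. \emph{NeurIPS}, 2021.
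\bibitem[Falconer(1983)]{falconer} K. J. Falconer. Differentiation of the limit mapping in a dynamical system. \emph{Journal of the London Mathematical Society}, 1983.
\bibitem[Feehan(2020)]{feehan} P. M. N. Feehan. On the Morse--Bott property of analytic functions on Banach spaces with \L{}ojasiewicz exponent one half. \emph{Calculus of Variations and Partial Differential Equations}, 2020.
\bibitem[Feng et al.(2020)]{feng} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. \emph{Communications in Mathematical Sciences}, 2020.
\bibitem[Li and Wang(2023)]{liwang} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. \emph{Methods and Applications of Analysis}, 2023.
\bibitem[Li et al.(2019)]{lte} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{JMLR}, 2019.
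\bibitem[Liu et al.(2023)]{liu} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. \emph{NeurIPS}, 2023.
\bibitem[\L{}ojasiewicz(1963)]{loj} S. \L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem[Lugosi and Nualart(2024)]{lugosi} G. Lugosi and E. Nualart. Convergence of continuous-time stochastic gradient descent with applications to linear deep neural networks. arXiv preprint, 2024.
\bibitem[Oberweis and Cayci(2025)]{oberweis} N. Oberweis and S. Cayci. Convergence of stochastic gradient Langevin dynamics in the lazy training regime. arXiv:2510.21245, 2025.
\bibitem[Pesme et al.(2021)]{pesme} S. Pesme, L. Pillaud-Vivien and N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. \emph{NeurIPS}, 2021.
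\bibitem[Tadi\'c(2015)]{tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Processes and their Applications}, 2015.
\bibitem[Vaswani et al.(2019)]{vaswani} S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. \emph{AISTATS}, 2019.
\bibitem[Wojtowytsch(2023)]{wojtowytsch} S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. \emph{Journal of Nonlinear Science}, 2023.
\bibitem[Xiong et al.(2024)]{xiong} N. Xiong, L. Ding and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix
\section{Comparison to Prior Work}\label{app:comparison}
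Table~\ref{tab:comparison} lists the closest results. A locally strongly convex zero is an isolated regular zero, so Theorem~\ref{th:regular} extends the uniform-in-time theory to continua of minimizers. The strongly convex results also allow noise that does not vanish at the minimizer, which we do not treat. Theorems~\ref{th:local} and~\ref{th:singular} apply where the PL inequality and quadratic growth both fail. Their proofs use analyticity only through \eqref{eq:loj}, so they hold for any $C^2$ residual map that satisfies this inequality.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Landscape & Step size & SGD versus SDE\\
\hline
\citet{lte} & smooth & constant & bounded time\\
\citet{feng} & locally strongly convex & constant & all time (expansion)\\
\citet{liwang} & strongly convex & constant & all time\\
\citet{wojtowytsch} & PL, interpolation & constant & --\\
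\citet{tadic} & analytic & vanishing & --\\
This work & analytic, interpolation & constant & all time\\
\hline
\end{tabular}
\caption{Settings of the closest approximation and convergence results.}
\label{tab:comparison}
\end{table}

\section{Singular Minimizers in Shallow Neural Networks}\label{app:quadratic}
The following degeneracy is well known from overparameterized matrix sensing; see \citet{xiong}. Consider a network with $m$ quadratic neurons, $h_i(U)=|U^Ta_i|^2$, with weights $U\in\R^{d\times m}$ and inputs $a_i\in\R^d$. The labels are $h_i^\star=a_i^TMa_i$ for a teacher $M\succeq0$.

\begin{proposition}[A student that is wider than its teacher]\label{prop:quadratic}
Suppose that $\operatorname{rank}M<\min\{d,m\}$ and that the matrices $a_ia_i^T$ span the symmetric matrices. Then every zero of the loss is singular.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
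The zeros are the solutions of $UU^T=M$. Given a zero $U_\star$, choose unit vectors $a\in\ker M$ and $b\in\ker U_\star$, and let $U_s=U_\star+sab^T$. Then $U_sU_s^T=M+s^2aa^T$, so $L(U_s)=O(s^4)$. Every zero $U$ satisfies $U^Ta=0$, whereas $U_s^Ta=sb$. So $U_s$ is at distance at least $|s|$ from the set of zeros. By Lemma~\ref{lem:normal}, near a regular zero the loss is at least a constant times the square of this distance. Hence $U_\star$ is singular.
\end{proof}

\end{document}
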